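# A Norm Criterion for Single-Letter Sum-Rate Bounds in Multi-User Interference Channels

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani and Khandani gave a single-letter outer bound on the sum-rate capacity of a $K$-user Interference Channel (IC) whose receivers form one less noisy chain. We show that the chain may be cut anywhere, even at every link, provided that the resulting groups of users are weakly coupled. The coupling is described by a matrix $\eta$ of pairwise less noisy coefficients. Let $\|\eta\|_*$ be the larger of its maximum column sum and its spectral norm. Assume that the inter-group interference which is treated as noise changes output probabilities by at most a factor $L$. Then the bound holds whenever $4L^2\|\eta\|_*\le1$, for any number of users and any alphabets. If no group both causes and suffers such interference, $L\|\eta\|_*\le1$ suffices. Conversely, for every $L>1$ and every coefficient matrix with $\|\eta\|_*>1$, the bound fails for some channel. Our outer bound is the sum-rate capacity when all interference is treated as noise, and more generally under a successive decoding condition.**

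## I. INTRODUCTION

The sum-rate capacity of an IC is the limit of an optimization over input blocks of growing length [2]. To remove the limit, one must show that the transmitters gain nothing by making their successive symbols dependent. Such dependence costs a user some of its own rate. It also makes its interference more predictable, which helps the other users.

For two users, the cost is known to prevail under one-sided weak or mixed interference [3], [4], and in the noisy interference regime [4]-[7]. Liu, Nair and Xia [8] defined very weak interference by comparing each cross link with the corresponding direct link in the less noisy order. They determined the sum-rate capacity for a subclass of such channels.

For more users, exact results include many-to-one channels with degraded interference [9] and certain triangular Gaussian channels [10]. Farsani and Khandani [1, Th. 1] proved the following general result. If

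$$I(U;Y_i|X_i,\dots,X_K)\le I(U;Y_{i-1}|X_i,\dots,X_K),\qquad i=2,\dots,K,\tag{1}$$

for all laws $P_{UX_1\dots X_{i-1}}P_{X_i}\cdots P_{X_K}$, then

$$\mathcal C_{sum}\le\sup_{P_Q\prod_iP_{X_i|Q}}\ \sum_{i=1}^KI(X_i;Y_i|X_{i+1},\dots,X_K,Q).\tag{2}$$

Recently, Qu, Fan, Chen, Wang and Dong [11] proved that treating interference as noise is sum-rate optimal near every finite interference-free channel whose links are strictly positive and have full row rank. The converses in [1], [9] and [11] compare channels whose input is the whole tuple of interfering signals. This is expensive in large networks. For example, the perturbation radius certified in [11, Th. 1] is at most $2^{-(K-1)/2}$.

In this paper, we use the independence of the transmitters to compare the interferers one at a time.

- Theorem 1 contains [1, Th. 1]. It allows any subset of the conditions (1) to be dropped, in exchange for a likelihood ratio bound $L$ and a norm bound on a matrix $\eta$ of pairwise coefficients. Theorem 2 is the corresponding capacity result.
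- Corollary 1 raises the radius of [11] to order $K^{-1/2}$ for links with fixed parameters. This order is optimal.
- Theorem 3 shows that the norm bound cannot be relaxed by more than the factor $4L^2$. For a class that includes many-to-one and one-to-many networks, the threshold is exact in the limit $L\downarrow1$.

Section II contains definitions and four lemmas. Section III contains the main results.

## II. PRELIMINARIES

We consider a memoryless $K$-user IC with receiver marginals $W_i(\cdot|x_1,\dots,x_K)$ and vanishing average error probability. Input alphabets are arbitrary and output alphabets are standard Borel. Average cost constraints, such as power constraints, are allowed. They restrict the suprema in (2) and (10), but not the laws in the hypotheses.

A code has finitely many codewords, so all input laws below are finitely supported. Logarithms are natural. A channel and its output share one letter, and $PA$ is the output law of a channel $A$ under the input law $P$. For a function $h$ we write $Ph=\sum_xP(x)h(x)$.

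For channels $A,B$ with the same input, we write $B\preceq\alpha A$ if

$$D(PB\|P'B)\le\alpha D(PA\|P'A)\quad\text{for all }P\ll P'.\tag{3}$$

For $\alpha=1$ this is the less noisy order [12]. We denote by $A^{[\theta]}$ the channel $A$ followed by an independent erasure which keeps the output with probability $\theta$. This operation multiplies divergences by $\theta$.

Let $X^n$ drive channels $A_1,\dots,A_n$ which act independently on its letters. The *memory* of the output is its total correlation,

$$M(A)\triangleq\sum_{t=1}^nI(A^{t-1};A_t)=\sum_{t=1}^nI(X_t;A_t)-I(X^n;A^n).\tag{4}$$

The second form shows that $M(A)$ is finite and independent of the order of the letters.

For independent input sequences and a set $S$ of users, let $M(Y_i|S)=\sum_tI(Y_i^{t-1};Y_{i,t}|X_S^n)$. Apply (4) conditionally on $X_S^n$, apply it again conditionally on $X^n_{S\cup\{i\}}$, and subtract. This gives

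$$I(X_i^n;Y_i^n|X_S^n)=\sum_{t=1}^nI(X_{i,t};Y_{i,t}|X_{S,t})-M(Y_i|S)+M(Y_i|S\cup\{i\}).\tag{5}$$

The first lemma is a form of the Csiszár–Körner identity, which is the main tool of [1].

***Lemma 1.*** *Let $A^n,B^n$ be outputs as above, conditionally independent given $X^n$. With $U_t=(A^{t-1},B_{t+1}^n)$,*

$$M(A)-M(B)=\sum_{t=1}^n\big[I(U_t;A_t)-I(U_t;B_t)\big].\tag{6}$$

*Proof of Lemma 1)* The memories of $(A^t,B_{t+1}^n)$ and $(A^{t-1},B_t^n)$ exceed that of $U_t$ by $I(U_t;A_t)$ and $I(U_t;B_t)$, respectively. Subtract and sum over $t$. ■

An *$L$-embedding* of a finite-input channel $B$ is a map $h$ from its inputs to a Euclidean space such that, for all $P,P'$,

$$\tfrac12\|Ph-P'h\|^2\le D(PB\|P'B)\le\tfrac L2\|Ph-P'h\|^2.\tag{7}$$

***Lemma 2.*** *A finite-input channel with $B(\cdot|x)\le LB(\cdot|x')$ for all $x,x'$ has an $L$-embedding.*

*Proof of Lemma 2)* See Appendix A. ■

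***Lemma 3.*** *If $a,b,c$ are probability measures and $b\le La$, then*

$$\tfrac1{2L}D(b\|c)\le D(a\|c)+D(a\|b).\tag{8}$$

*Proof of Lemma 3)* See Appendix B. ■

***Lemma 4.*** *Let $0\le\alpha\le1$ and $B_s\preceq\alpha A_s$ for $s=1,\dots,r$. Let $\xi$ be a square-integrable vector function of $B^r$, and put $\bar\xi=\mathbb E[\xi|X^r]$. Then there is a function $\tilde\xi$ of $A^r$ with*

$$\mathbb E[\tilde\xi|X^r]=\bar\xi,\qquad\mathbb E\|\tilde\xi-\bar\xi\|^2\le\alpha\,\mathbb E\|\xi-\bar\xi\|^2.\tag{9}$$

*Proof of Lemma 4)* See Appendix C. ■

## III. MAIN RESULTS

Partition the users into consecutive intervals $G_1,\dots,G_m$, called *groups*. Let $f(g)$ and $\ell(g)$ be the first and last users of $G_g$, and let $\mathbb X_g=(X_i)_{i\in G_g}$. For each $g$, choose a set $\mathcal N_g$ of other groups, to be treated as noise. Let $\Omega_g$ consist of the users that lie neither in $G_g$ nor in a group of $\mathcal N_g$. Define

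$$S_i\triangleq\Omega_g\cup\{j\in G_g:j>i\},\qquad i\in G_g.$$

The choice $\mathcal N_g=\{1,\dots,g-1\}$ gives $S_i=\{i+1,\dots,K\}$ for every partition.

We use two kinds of channels with input $\mathbb X_k$.

- A *direct channel* of group $k$ has output $Y_{\ell(k)}$. The inputs in $\Omega_k$ are fixed, and the users in the groups of $\mathcal N_k$ draw their inputs independently from arbitrary laws.
- For $k\in\mathcal N_g$, a *cross channel* from $k$ to $g$ has output $Y_{f(g)}$. All inputs outside $G_k$ are fixed.

Let $\eta$ be a nonnegative $m\times m$ matrix with $\eta_{gk}=0$ for $k\notin\mathcal N_g$, and let $L\ge1$. Consider the following conditions.

**(A)** Suppose that $i-1$ and $i$ lie in the same group. Then $I(U;Y_i)\le I(U;Y_{i-1})$ whenever the inputs in $S_{i-1}$ are fixed, the other inputs are independent, and $U\to(X_1,\dots,X_K)\to(Y_{i-1},Y_i)$ is a Markov chain.

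**(B)** For $k\in\mathcal N_g$, every cross channel $C$ from $k$ to $g$ and every direct channel $V$ of $k$ satisfy $C\preceq\eta_{gk}V$.

**(C)** For $i\in G_g$, we have $W_i(\cdot|x)\le LW_i(\cdot|x')$ whenever $x,x'$ differ only within the groups of $\mathcal N_g$.

Write $\|\eta\|_1=\max_k\sum_g\eta_{gk}$, let $\|\eta\|_2$ be the spectral norm, and put $\|\eta\|_*=\max\{\|\eta\|_1,\|\eta\|_2\}$.

***Theorem 1.*** *Assume (A), (B), (C), and one of the following:*

*(i) $4L^2\|\eta\|_*\le1$;*

*(ii) $L\|\eta\|_*\le1$, and no index has both a nonzero row and a nonzero column in $\eta$.*

*Then*

$$\mathcal C_{sum}\le\sup_{P_Q\prod_iP_{X_i|Q}}\ \sum_{i=1}^KI(X_i;Y_i|X_{S_i},Q).\tag{10}$$

***Remark 1.*** With a single group, (B) and (C) hold with $\eta=0$ and $L=1$, and (A) follows from (1). This recovers [1, Th. 1] for both discrete and Gaussian channels. With $K$ singleton groups, (A) is void, and every comparison in (B) concerns one transmitter only.

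The proof rests on the next lemma. It splits the memory of each interferer into two parts. The first part reaches a receiver through the coefficients linearly, and the second quadratically. This is the origin of the two norms.

***Lemma 5.*** *Let $X_1^n,\dots,X_r^n$ be independent, and let $X_k^n$ drive channels $A_{k,1},\dots,A_{k,n}$. There is a decomposition $M(A_k)=\mu_k'+\mu_k''$ into nonnegative numbers, determined by these channels and the law of $X_k^n$ alone, with the following property.*

*Let $B_t$ be channels with input $(X_{1,t},\dots,X_{r,t})$, each having an $L$-embedding on the support of that input. Suppose that $B_t(\cdot|\,\cdot\,,x_{-k})\preceq\alpha_kA_{k,t}$ for all $k,t$ and all values $x_{-k}$ of the other inputs, where $0\le\alpha_k\le1$. Then*

$$M(B)\le L\Big[\sum_k\alpha_k\mu_k'+\Big(\sum_k\alpha_k\sqrt{\mu_k''}\Big)^2\Big].\tag{11}$$

*Proof of Lemma 5)* Let $\mathbf X$ denote all the input sequences, and let $\mathbf X_{-k}$ omit $X_k^n$. Generate all outputs independently given $\mathbf X$.

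Fix $t$. Let $p_k$ be the law of $X_{k,t}$, let $\pi_k$ be its conditional law given $A_k^{t-1}$, and put $\pi_k'=\mathbb E[\pi_k|X_k^n]$. Almost surely, $\pi_k\ll\pi_k'\ll p_k$. Define

$$d'_{k,t}=\mathbb ED(\pi_k'A_{k,t}\|p_kA_{k,t}),\qquad d''_{k,t}=\mathbb ED(\pi_kA_{k,t}\|\pi_k'A_{k,t}).$$

Since $\pi'_k$ is a conditional mean of $\pi_k$,

$$d'_{k,t}+d''_{k,t}=\mathbb ED(\pi_kA_{k,t}\|p_kA_{k,t})=I(A_k^{t-1};A_{k,t}).$$

We set $\mu_k'=\sum_td'_{k,t}$ and $\mu_k''=\sum_td''_{k,t}$.

Let $h$ be an $L$-embedding of $B_t$, and put

$$H=h(X_{1,t},\dots,X_{r,t}),\qquad\xi=\mathbb E[H|B^{t-1}]-\mathbb EH,\qquad\bar\xi=\mathbb E[\xi|\mathbf X].$$

Write $\chi=\mathbb E\|\xi\|^2$ and $\nu=\mathbb E\|\xi-\bar\xi\|^2$. The upper bound in (7) gives

$$I(B^{t-1};B_t)\le L\chi/2.\tag{12}$$

Let $H_k$ and $\bar\xi_k$ be the martingale differences of $H$ and $\bar\xi$ along $\mathcal F_k=\sigma(X_1^n,\dots,X_k^n)$. As $\mathbb E\xi=0$, we have two expressions for $\chi$:

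$$\chi=\nu+\sum_k\mathbb E\|\bar\xi_k\|^2,\qquad\chi=\mathbb E\langle\xi,H\rangle=\sum_k\mathbb E\langle\bar\xi,H_k\rangle.\tag{13}$$

Let $h_k(x)$ be the average of $h(X_{1,t},\dots,X_{k-1,t},x,X_{k+1,t},\dots,X_{r,t})$ over its last $r-k$ arguments. By independence, $H_k=h_k(X_{k,t})-p_kh_k$. Therefore

$$J_k\triangleq\mathbb E[H_k|A_k^{t-1},\mathbf X_{-k}]=(\pi_k-p_k)h_k,\qquad J_k'\triangleq\mathbb E[J_k|\mathbf X]=(\pi_k'-p_k)h_k.$$

For $P\ll P'$, Jensen's inequality, the lower bound in (7) and the hypothesis give $\|(P-P')h_k\|^2\le2\alpha_kD(PA_{k,t}\|P'A_{k,t})$. Hence

$$\mathbb E\|J_k'\|^2\le2\alpha_kd'_{k,t},\qquad\mathbb E\|J_k-J_k'\|^2\le2\alpha_kd''_{k,t}.\tag{14}$$

Conditioning on $\mathbf X_{-k}$ does not change the law of $X_k^n$. We may thus apply Lemma 4 to $\xi$ for each value of $\mathbf X_{-k}$. This yields a function $\tilde\xi_k$ of $(A_k^{t-1},\mathbf X_{-k})$ with

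$$\mathbb E[\tilde\xi_k|\mathbf X]=\bar\xi,\qquad\mathbb E\|\tilde\xi_k-\bar\xi\|^2\le\alpha_k\nu.$$

Consequently,

$$\mathbb E\langle\bar\xi,H_k\rangle=\mathbb E\langle\tilde\xi_k,H_k\rangle=\mathbb E\langle\tilde\xi_k,J_k\rangle=\mathbb E\langle\bar\xi,J_k'\rangle+\mathbb E\langle\tilde\xi_k-\bar\xi,J_k-J_k'\rangle.$$

The variable $J_k'$ is $\mathcal F_k$-measurable and has zero mean given $\mathcal F_{k-1}$. So the first term on the right equals $\mathbb E\langle\bar\xi_k,J_k'\rangle$. By (13), (14) and two applications of the Cauchy–Schwarz inequality,

$$\begin{aligned}\chi&\le\sum_k\sqrt{\mathbb E\|\bar\xi_k\|^2}\sqrt{2\alpha_kd'_{k,t}}+\sqrt\nu\sum_k\alpha_k\sqrt{2d''_{k,t}}\\&\le\sqrt{2\chi}\,\Big[\sum_k\alpha_kd'_{k,t}+\Big(\sum_k\alpha_k\sqrt{d''_{k,t}}\Big)^2\Big]^{1/2}.\end{aligned}$$

Thus $\chi/2$ is at most the quantity in square brackets. Insert this in (12) and sum over $t$. Minkowski's inequality gives $\sum_t\big(\sum_k\alpha_k\sqrt{d''_{k,t}}\big)^2\le\big(\sum_k\alpha_k\sqrt{\mu''_k}\big)^2$, and (11) follows. ■

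*Proof of Theorem 1)* Consider a code of length $n$. Fano's inequality and the independence of the inputs give $nR_i\le I(X_i^n;Y_i^n|X_{S_i}^n)+n\epsilon_n$, where $\epsilon_n\to0$. Take $Q$ uniform on $\{1,\dots,n\}$. By (5), it suffices to prove

$$\sum_{i=1}^K\big[M(Y_i|S_i)-M(Y_i|S_i\cup\{i\})\big]\ge0.\tag{15}$$

*Step 1: reduction to the ends of the groups.* Put

$$T_g=M(Y_{\ell(g)}|\Omega_g),\qquad N_g=M(Y_{f(g)}|\Omega_g\cup G_g).$$

If $i-1$ and $i$ lie in the same group, then $S_i\cup\{i\}=S_{i-1}$. Apply Lemma 1 for each value of $X^n_{S_{i-1}}$. The remaining inputs at time $t$ are independent, and $U_t$ is independent of the outputs at time $t$ given the inputs at that time. Hence (A) gives $M(Y_i|S_{i-1})\le M(Y_{i-1}|S_{i-1})$.

The terms of (15) from $G_g$ therefore sum to at least $T_g-N_g$. It remains to show that $\sum_gN_g\le\sum_gT_g$.

Constant inputs are permitted in (A). The same argument, with all inputs in $\Omega_g\cup G_g$ fixed, thus also gives

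$$M(Y_{\ell(g)}|\Omega_g\cup G_g)\le N_g.\tag{16}$$

*Step 2: the memory of one group.* Let $\theta=1/(2L)$. Fix $g$, condition on a value of $X^n_{\Omega_g}$, and write $Y=Y_{\ell(g)}$. Let $V_t$ be the direct channel obtained by averaging the inputs of $\mathcal N_g$ over their laws at time $t$. Put $A_t=V_t^{[\theta]}$. (An erased, averaged direct channel also serves as the genie in [11].) By Lemma 1, with $U_t=(A^{t-1},Y_{t+1}^n)$,

$$M(A)-M(Y)=\sum_t\big[\theta I(U_t;V_t)-I(U_t;Y_t)\big].$$

The outputs $Y_t$ and $V_t$ have the same law $c$. Let $a_u$ and $b_u$ be their respective laws given $U_t=u$. Condition (C) implies $b_u\le La_u$. By Lemma 3 and the joint convexity of divergence, the $t$-th term is at most

$$\begin{aligned}\mathbb ED(a_{U_t}\|b_{U_t})&\le\mathbb ED\big(P_{Y_t|U_t,\mathbb X_g^n}\,\big\|\,V_t(\cdot|\mathbb X_{g,t})\big)\\&\overset{(a)}=I(U_t;Y_t|\mathbb X_g^n)\overset{(b)}=I(Y_{t+1}^n;Y_t|\mathbb X_g^n).\end{aligned}$$

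Here (a) holds because $V_t(\cdot|\mathbb X_{g,t})$ is the law of $Y_t$ given $\mathbb X_g^n$. Equality (b) holds because $A^n$ and $Y^n$ are independent given $\mathbb X_g^n$. Summing over $t$ yields $M(A)\le M(Y)+M(Y|G_g)$.

Average over $X_{\Omega_g}^n$ and use (16). For at least one value of $X^n_{\Omega_g}$, the resulting channels $A_{g,t}$ satisfy

$$\mu_g\triangleq M(A_g)\le T_g+N_g.\tag{17}$$

Fix such channels for every group.

*Step 3: summation over the network.* Assume (i), and put $\alpha=\eta/\theta$. Then $\|\alpha\|_*\le1/(2L)$, so all entries of $\alpha$ are at most one. By (B), every cross channel $C$ from $k$ to $g$ satisfies $C\preceq\alpha_{gk}A_{k,t}$.

For each value of $X^n_{\Omega_g\cup G_g}$, apply Lemma 5 to the output $Y_{f(g)}$ and the independent inputs $\mathbb X_k^n$, $k\in\mathcal N_g$. The embeddings exist by (C) and Lemma 2. The decomposition $\mu_k=\mu'_k+\mu''_k$ depends neither on this value nor on $g$. Therefore

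$$\sum_gN_g\le L\Big[\|\alpha\|_1\sum_k\mu_k'+\|\alpha\|_2^2\sum_k\mu_k''\Big]\le L\|\alpha\|_*\sum_k\mu_k.\tag{18}$$

By (17), the right side is at most $\frac12\sum_g(T_g+N_g)$. Hence $\sum_gN_g\le\sum_gT_g$.

Now assume (ii). If column $k$ of $\eta$ is zero, let $A_{k,t}$ be constant channels, so that $\mu_k=0\le T_k$. Otherwise row $k$ is zero. Then $W_{f(k)}$ does not depend on the inputs of $\mathcal N_k$, and by (A) neither does $W_{\ell(k)}$. The channels $V_t$ of Step 2 are thus the actual channels to $Y_{\ell(k)}$. Taking $A_{k,t}=V_t$ for a suitable value of $X^n_{\Omega_k}$ again gives $\mu_k\le T_k$.

With these choices, (18) holds for $\alpha=\eta$, and its right side is at most $\sum_kT_k$. ■

We next give conditions under which the bound is achievable.

***Theorem 2.*** *Assume the hypotheses of Theorem 1. Suppose also that, for every $i$, the users in $S_i$ on whose inputs $W_i$ depends can be ordered as $j_1,\dots,j_r$ so that*

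$$I(X_{j_s};Y_i|X_{j_1},\dots,X_{j_{s-1}})\ge I(X_{j_s};Y_{j_s}|X_{S_{j_s}}),\qquad s=1,\dots,r,\tag{19}$$

*for all independent inputs. Then (10) holds with equality. In particular, if all $S_i$ are empty, then (B), (C) and either (i) or (ii) imply that treating interference as noise, with time sharing, achieves the sum-rate capacity.*

*Proof of Theorem 2)* Use independent random codebooks with coded time sharing, at rates approaching $I(X_j;Y_j|X_{S_j},Q)$ from below. Receiver $i$ decodes $j_1,\dots,j_r$ in turn. Each step is reliable by (19), averaged over $Q$. The other users in $S_i$ do not affect $Y_i$. The receiver can therefore decode its own message at any rate below $I(X_i;Y_i|X_{S_i},Q)$. ■

Theorem 2 contains [1, Th. 2]. The hypotheses of that theorem imply (1), and the choice $U=X_j$ in them gives (19).

***Remark 2.*** Condition (C) fails under Gaussian noise whenever there is inter-group interference to be treated as noise. We therefore claim no new result for Gaussian channels with only power constraints.

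For finite input alphabets, however, (C) may be replaced by the requirement that every $W_i$, as a channel from the whole input tuple, has an $L$-embedding. Indeed, (C) was used only to invoke Lemmas 2 and 3. For three output laws of such a channel, (8) follows from (7) and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. Appendix A shows that Gaussian channels with finite constellations meet this requirement with a finite $L$.

For finite channels, our hypotheses can be checked directly from the transition probabilities. Take singleton groups. Let $\Delta_{ij}=1$ if $j\notin S_i\cup\{i\}$ and $W_i$ depends on $x_j$, and let $\Delta_{ij}=0$ otherwise. Put $d=\max\{1,\|\Delta\|_*\}$.

***Corollary 1.*** *Let all alphabets be finite, and let $0<\gamma\le1/2$ and $\sigma>0$. Let $W_i^0(\cdot|x_i,x_{S_i})$ be channels with all entries at least $\gamma$, such that*

$$\Big\|\sum_{x_i}v(x_i)W^0_i(\cdot|x_i,x_{S_i})\Big\|_1\ge\sigma\|v\|_1$$

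*for every $x_{S_i}$ and every zero-sum vector $v$. Suppose that each $W_i(\cdot|x)$ is within total variation distance $\varepsilon$ of $W_i^0(\cdot|x_i,x_{S_i})$, where*

$$\varepsilon\le\min\Big\{\frac\gamma5,\ \frac\sigma7\sqrt{\frac\gamma d}\Big\}.\tag{20}$$

*Then (10) holds. It holds with equality if all $S_i$ are empty.*

*Proof of Corollary 1)* Condition (C) holds with $L=3/2$, since $(\gamma+\varepsilon)/(\gamma-\varepsilon)\le3/2$.

Let $v=P-P'$. A direct channel satisfies $\|vV\|_1\ge(\sigma-2\varepsilon)\|v\|_1\ge\frac34\sigma\|v\|_1$. By Pinsker's inequality,

$$D(PV\|P'V)\ge\tfrac9{32}\sigma^2\|v\|_1^2.$$

A cross channel has entries at least $4\gamma/5$ and satisfies $\|vC\|_1\le2\varepsilon\|v\|_1$. As $vC$ has zero sum, $\|vC\|_2^2\le\frac12\|vC\|_1^2$. Formula (22) of Appendix A then gives

$$D(PC\|P'C)\le\frac{5\varepsilon^2}{4\gamma}\|v\|_1^2.$$

Thus (B) holds with $\eta=\frac{40\varepsilon^2}{9\gamma\sigma^2}\Delta$, and $4L^2\|\eta\|_*\le40/49$. Apply Theorems 1 and 2. ■

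With empty $S_i$, the reference channels are those of [11]. We always have $d\le K-1$, so for fixed $\gamma,\sigma$ the radius is at least of order $K^{-1/2}$. For many-to-one networks $d\le\sqrt{K-1}$, which gives order $K^{-1/4}$. For networks of bounded degree, the radius does not depend on $K$.

In what follows, a *sign* is a $\{\pm1\}$-valued random variable. Let $\psi(r)$ be the divergence of a sign of mean $r$ from a uniform sign. Then $\psi''(r)=1/(1-r^2)$, $\psi(r)\le r^2$, and $\psi(r)=r^2/2+O(r^4)$. The divergence $D$ between signs with means $r,r'\in[-\rho,\rho]$, $\rho<1$, satisfies

$$\tfrac12(r-r')^2\le D\le\frac{(r-r')^2}{2(1-\rho^2)}.\tag{21}$$

As an example, let $x_i=\pm1$, and let $Y_i$ be a sign of mean $x_i/2+a\,u_i(x)$, with arbitrary functions $|u_i|\le1$. Corollary 1 applies with $\gamma=1/4$, $\sigma=1/2$ and $\varepsilon=a/2$. It shows that treating interference as noise is optimal for $0\le a\le1/(14\sqrt d)$.

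Take in particular $K\ge3$, $u_K=x_1\cdots x_{K-1}$, and $u_i=0$ for $i<K$. Then (2) is the sum-rate capacity for $a\le\frac1{14}(K-1)^{-1/4}$. To compare with [1], use uniform inputs and $U=X_1\cdots X_{K-1}$. We find

$$I(U;Y_K|X_K)\ge a^2/2,\qquad I(U;Y_{K-1}|X_K)=0,\qquad I(U;Y_1,\dots,Y_{K-1}|X_K)=\psi(2^{1-K}).$$

So (1) fails for every $a>0$, and the many-to-one condition [1, (77)] fails unless $a\le2^{2-K}$.

Finally, we show that both norms in Theorem 1 are needed.

***Theorem 3.*** *Let $L>1$, and let $\eta$ be a nonnegative $K\times K$ matrix with zero diagonal. Suppose that $\|\eta\|_1>1$ or $\|\eta+\eta^T\|_2>1$, which is the case whenever $\|\eta\|_*>1$. Take singleton groups and any sets $\mathcal N_i\supseteq\{j:\eta_{ij}>0\}$. Then there is a finite IC without cost constraints which satisfies (A), (B) and (C) but violates (10).*

*Proof of Theorem 3)* Since the entries are nonnegative, $\|\eta+\eta^T\|_2\ge\|\eta\|_2$. This proves the assertion about $\|\eta\|_*$.

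In both constructions below, $W_i$ does not depend on $x_{S_i}$. The right side of (10) is thus $R^*=\max\sum_iI(X_i;Y_i)$, taken over independent inputs. Coding over blocks achieves $\frac1n\sum_iI(X_i^n;Y_i^n)$ for any independent input sequences. It suffices to make this quantity exceed $R^*$. Condition (A) is void, and (C) holds once the parameter $\epsilon$ below is small.

*Case 1: $\|\eta\|_1>1$.* Relabel the users so that $\sum_i\eta_{i1}>1$. Choose $\lambda,\delta\in(0,1)$ such that $\beta_i=\sqrt{\lambda\eta_{i1}}$ satisfies $(1-\delta)\sum_i\beta_i^2>1$.

All inputs are $\pm1$, and $Y_1$ is a sign of mean $\epsilon x_1$. Receiver $i\ge2$ observes a flag and a sign. The flag is independent of the inputs and equals $1$ with probability $\delta$. The sign has mean $\epsilon\beta_ix_1x_i$ under flag $0$, and mean $\epsilon\beta_ix_1$ under flag $1$. By (21) and $\lambda<1$, condition (B) holds for small $\epsilon$.

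Given $\mathbb EX_1=s$, uniform inputs are optimal for the other users. The resulting sum rate is

$$\Phi(s)=\psi(\epsilon)-\psi(\epsilon s)+(1-\delta)\sum_{i\ge2}\psi(\epsilon\beta_is).$$

This function is even, and $\Phi(1)>\Phi(0)$ for small $\epsilon$. Hence $R^*=\Phi(\pm s^*)$ for some $s^*\ne0$.

Draw a uniform sign $U$. Given $U$, let $X_1^n$ be i.i.d. with mean $Us^*$. Let the other inputs be i.i.d. uniform. Then $\sum_iI(X_i^n;Y_i^n|U)=nR^*$. Moreover,

$$\begin{aligned}I(X_1^n;Y_1^n)&=I(X_1^n;Y_1^n|U)+\ln2-H(U|Y_1^n),\\I(X_i^n;Y_i^n)&\ge I(X_i^n;Y_i^n|U)-H(U|Y_i^n),\qquad i\ge2.\end{aligned}$$

Receiver 1 can estimate $U$ consistently. So can every receiver with $\beta_i>0$, using the symbols with flag $1$. For these receivers $H(U|Y_i^n)\to0$. For the others, both mutual informations are zero. Therefore $\sum_iI(X_i^n;Y_i^n)\ge nR^*+\ln2-o(1)$, which exceeds $nR^*$ for large $n$.

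*Case 2: $\|\eta+\eta^T\|_2>1$.* By the Perron–Frobenius theorem, there are $z\in[0,1/2]^K$ and $\lambda\in(0,1)$ such that $\beta_{ij}=\sqrt{\lambda\eta_{ij}}$ and $e_i=\sum_j\beta_{ij}^2z_j$ satisfy

$$2\sum_iz_ie_i>\sum_iz_i^2.$$

Each input is a pair $(x_j^+,x_j^-)\in\{\pm1\}^2$. Receiver $i$ observes an independent uniform flag $F\in\{+,-\}$ and a sign of mean $\epsilon\big(x_i^F+F\sum_j\beta_{ij}x_j^F\big)$. Applying (21) under each flag verifies (B) for small $\epsilon$.

The single-letter sum rate depends only on the means $s_j^\pm=\mathbb EX_j^\pm$. Uniformly in these means, it equals

$$\frac{\epsilon^2}4\sum_j\big[2-(s_j^+)^2-(s_j^-)^2\big]+O(\epsilon^4).$$

All means are therefore $O(\epsilon)$ at a maximizer.

Take $n=2$ and use these means in both letters. Let all input signs be independent, except that $\operatorname{Cov}(X_{j,1}^+,X_{j,2}^-)=z_j$ for each $j$. This is possible for small $\epsilon$.

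The two signs at receiver $i$ can be dependent only when the flags are $(+,-)$, which has probability $1/4$. Their covariance is then $\epsilon^2(z_i-e_i)$. Given both input letters of user $i$, it is $-\epsilon^2e_i$. Two signs with means $O(\epsilon)$ and covariance $\kappa=O(\epsilon^2)$ have mutual information $\kappa^2/2+O(\epsilon^6)$. Hence (5) gives

$$\sum_iI(X_i^n;Y_i^n)=2R^*+\frac{\epsilon^4}8\sum_i\big[e_i^2-(z_i-e_i)^2\big]+O(\epsilon^6).$$

This exceeds $2R^*$ for small $\epsilon$. ■

***Remark 3.*** The order $K^{-1/2}$ in Corollary 1 is optimal. Let $K\ge7$ be odd, and put $a=(K-1)^{-1/2}$. Modify Case 1 as follows. Take $\delta=1/2$, and let $Y_1$ have mean $x_1/2$. At receiver $i\ge2$, use the mean $x_i\big(1/2+(-1)^iax_1\big)$ under flag $0$, and the mean $ax_1$ under flag $1$.

This channel is within total variation $a/2$ of an interference-free reference with $\gamma=1/8$ and $\sigma=1/4$. The function $\Phi$ is again even, and $\psi''\ge1$ gives $\Phi(1)-\Phi(0)\ge1/4-\psi(1/2)>0$. The argument of Case 1 now shows that treating interference as noise with single-letter inputs is strictly suboptimal.

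## CONCLUSION

Under a likelihood ratio bound $L$, the less noisy chain of [1] can be replaced, wholly or in part, by pairwise comparisons. The largest norm $\|\eta\|_*$ that guarantees the single-letter bound lies between $1/(4L^2)$ and $1$, for every $L>1$ and regardless of the number of users. It lies between $1/L$ and $1$ when no group both causes and suffers interference treated as noise. We have not determined the exact threshold for general networks, or whether the dependence on $L$ can be removed.

## Appendix A

Proof of Lemma 2

For $a,c>0$, Taylor's formula gives

$$\phi(a,c)\triangleq a\ln\frac ac-a+c=(a-c)^2\int_0^1\frac{(1-s)\,ds}{sa+(1-s)c}.\tag{22}$$

The divergence between two probability measures is the integral of $\phi$ evaluated at their densities.

Let $b_x$ be densities of $B(\cdot|x)$ with respect to a common measure, and put $w=\max_xb_x$. Every output density lies between $w/L$ and $w$. On $\{w>0\}$, define $h(x)=b_x/\sqrt w$. These functions span a finite-dimensional space of square-integrable functions. Integrating (22) over the output space gives (7). ■

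For Gaussian noise and finitely many inputs, let $v=P-P'$ and $b_v=\sum_xv(x)b_x$. By (22), $2D(PB\|P'B)$ lies between $\int b_v^2/\max_xb_x$ and $\int b_v^2/\min_xb_x$. These quadratic forms in $v$ are finite and have the same kernel. Their ratio is therefore bounded, as claimed in Remark 2.

## Appendix B

Proof of Lemma 3

Put $\theta=1/(2L)\le1/2$. It suffices to prove $\theta\phi(b,c)\le\phi(a,c)+\phi(a,b)$ for nonnegative numbers with $b\le La$, and then to integrate. If $a=0$, then $b=0$ and the inequality reads $\theta c\le c$. If $a>0$ and $bc=0$, the right side is infinite. We may thus assume $a,b,c>0$.

Differentiation shows that $c\mapsto\theta\phi(b,c)-\phi(a,c)$ is maximized at $c^*=(a-\theta b)/(1-\theta)$. Since $a=\theta b+(1-\theta)c^*$,

$$\theta\phi(b,c^*)-\phi(a,c^*)=(1-\theta)\phi(c^*,b)-\phi(a,b).\tag{23}$$

Indeed, both sides equal $\theta b\ln b+(1-\theta)c^*\ln c^*-a\ln a$.

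We have $c^*-b=(a-b)/(1-\theta)$, together with $(1-\theta)c^*\ge a/2$ and $(1-\theta)b\ge b/2$. By (22),

$$(1-\theta)\phi(c^*,b)=(a-b)^2\int_0^1\frac{(1-s)\,ds}{(1-\theta)\big(sc^*+(1-s)b\big)}\le2\phi(a,b).$$

Substituting in (23) completes the proof. ■

## Appendix C

Proof of Lemma 4

Let $E_s=A_s^{[\alpha]}$, so that $E_s$ is less noisy than $B_s$. We need two known properties of this order, its tensorization [13] and its $\chi^2$ form [12]. We recall their short proofs.

Compare the product channels $(B^s,E_{s+1}^r)$ and $(B^{s-1},E_s^r)$ under input laws $P\ll P'$. Use the chain rule for divergence, conditioning on the $r-1$ common outputs. Then apply (3) to the two posterior laws of $X_s$. Doing this for each $s$ gives $D(PB^r\|P'B^r)\le D(PE^r\|P'E^r)$.

Let $P'$ be the law of $X^r$, and let $P=(1+\tau u)P'$, where $u$ is a function of $X^r$ with mean zero. Expanding both divergences to second order in $\tau$ gives

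$$\big\|\mathbb E[u|B^r]\big\|_2\le\big\|\mathbb E[u|E^r]\big\|_2.\tag{24}$$

Adding constants extends (24) to all functions $u$ of $X^r$.

It suffices to treat one coordinate of $\xi$. By (24),

$$|\mathbb E[u\bar\xi]|=\big|\mathbb E\big[\xi\,\mathbb E[u|B^r]\big]\big|\le\|\xi\|_2\,\big\|\mathbb E[u|E^r]\big\|_2.$$

So $\mathbb E[u|E^r]\mapsto\mathbb E[u\bar\xi]$ is a well-defined linear functional of norm at most $\|\xi\|_2$. Its Riesz representative $\hat\xi$ is a function of $E^r$ with $\mathbb E[\hat\xi|X^r]=\bar\xi$ and $\|\hat\xi\|_2\le\|\xi\|_2$. Hence

$$\mathbb E(\hat\xi-\bar\xi)^2\le\mathbb E(\xi-\bar\xi)^2.\tag{25}$$

Define $\tilde\xi=\mathbb E[\hat\xi|A^r]$ by averaging over the erasures. Then $\mathbb E[\tilde\xi|X^r]=\bar\xi$.

Now condition on $X^r=x^r$, under which $A_1,\dots,A_r$ are independent. Let $\zeta=\tilde\xi-\bar\xi=\sum_{J\ne\emptyset}\zeta_J$ be the orthogonal Hoeffding decomposition [14]. Conditioning on $E^r$ keeps $\zeta_J$ if no index in $J$ is erased, and annihilates it otherwise. Thus

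$$\|\mathbb E[\zeta|E^r]\|_2^2=\sum_{J\ne\emptyset}\alpha^{|J|}\|\zeta_J\|_2^2\le\alpha\|\zeta\|_2^2.$$

It follows that

$$\|\zeta\|_2^2=\mathbb E[\zeta(\hat\xi-\bar\xi)]\le\sqrt\alpha\,\|\zeta\|_2\,\|\hat\xi-\bar\xi\|_2.$$

So $\|\zeta\|_2^2\le\alpha\|\hat\xi-\bar\xi\|_2^2$ for each $x^r$. Averaging over $x^r$ and using (25) gives (9). ■
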